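# Sharp Facet Bounds for Forbidden-Vertices Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest number $F(n,k)$ of facets of a polytope obtained by deleting at most $k$ vertices from the $n$-dimensional binary cube and taking the convex hull of the rest. Angulo proved that $F(n,k)\le 2n+k2^{k^2-1}$. We show that $F(n,k)\le 2n+\exp((\pi/\sqrt3+o(1))\sqrt k)$ as $k\to\infty$, and that the constant $\pi/\sqrt3$ is attained whenever $n/\sqrt k\to\infty$. More generally, for $k\to\infty$ and $n\ge\sqrt k$, the logarithm of $F(n,k)-2n$ is asymptotic to the logarithm of the number of subsets of $\{1,\dots,n\}$ with sum at most $k$. For each fixed integer $r\ge2$, we prove that $F(n,k)=r^{n+o(n)}$ when $k/n^r\to\infty$ and $k/n^{r+1}\to0$. For all $n^2\le k<2^n$, we determine $\log F(n,k)$ up to an additive term $O(n)$.

## 1 Introduction

Decomposition and enumeration methods for binary optimization maintain a list of assignments that must not be visited again. Each of them can be excluded by one no-good inequality, but the resulting relaxation is usually larger than the convex hull of the remaining binary points. It is therefore natural to ask how many inequalities an exact description may need, in terms of the dimension $n$ and the length $k$ of the list.

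The forbidden-vertices problem was introduced in [2]. That work gives an extended formulation of size $O(nk)$ for the cube, and shows that the no-good inequalities suffice when the forbidden vertices are pairwise nonadjacent. Descriptions for other structured lists appear in [5].

The extremal question in the original space was taken up by Angulo [1], whose paper is our starting point. It proves that the maximum number of facets is at most $2n+k2^{k^2-1}$, and at least $2n+k$ for large $n$. It also obtains $n^{\Omega(\log\log n)}$ facets from polynomially many forbidden vertices, by placing a 0/1-polytope with many facets inside a face of the cube of dimension about $\log_2k$.

The facets of general 0/1-polytopes are now well understood on the logarithmic scale. In dimension $d$ there are $O((d-2)!)$ of them [7]. Superexponential lower bounds were obtained in [3, 10, 8], and Castillo and Ferroni [4] recently constructed examples with $(d-O(\log d))!$ facets. Even with these examples, a face of dimension $\log_2k$ supplies only $k^{O(\log\log k)}$ facets. To our knowledge, the gap between this order and the upper bound of [1] has remained open.

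A small example indicates the correct scale. Let $n=2m\ge8$, split the coordinates into $m$ pairs, and forbid every vertex with at most two ones, except the incidence vectors of these pairs. Then $k=2m^2+1$. In each pair, give one coordinate the coefficient $1/3$ and the other the coefficient $2/3$. Each of the $2^m$ resulting inequalities $a^\top x\ge1$ defines a facet, since it is tight at the $m$ pairs and at all triples of coordinates with coefficient $1/3$. We show that exponential growth in $\sqrt k$ is the worst possible behavior, and that the best constant in the exponent is the Hardy–Ramanujan constant for partitions into distinct parts.

Several of our tools have precedents. The upper bounds use Bárány's idea of counting facets by packing lattice simplices [13], in the form given in [6]. For edge polytopes, which are related to our quadratic regime, exponential upper and lower facet bounds appear in [18]. Our covering lemma for threshold graphs is in the spirit of the container method of Kleitman and Winston [12, 17]. The construction in Section 4.1 adapts the permutohedral lifting of [4].

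### 1.1 Notation and definitions

We follow the notation of [1]. Let $[n]:=\{1,\dots,n\}$, and for $X\subsetneq\{0,1\}^n$ let

$$P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X).$$

The vertices outside $X$ are called feasible, and $f(P)$ is the number of facets of $P$. For $1\le k<2^n$, set

$$F(n,k):=\max\{f(P_n(X)):X\subseteq\{0,1\}^n,\ |X|\le k\}.$$

We write $e^i$ for a unit vector, $\chi^S$ for the incidence vector of a set $S$, and $a(S):=\sum_{i\in S}a_i$. Logarithms are natural unless a base is shown.

Our bounds are expressed through two counting functions:

$$q(n,k):=\Big|\Big\{S\subseteq[n]:\sum_{i\in S}i\le k\Big\}\Big|,\qquad r(n,k):=\max\Big\{r:\binom n{\le r}\le k\Big\},$$

where $\binom n{\le r}:=\sum_{j=0}^r\binom nj$. Thus $r(n,k)$ is the largest radius of a Hamming ball with at most $k$ points.

### 1.2 Contributions and organization

We obtain the following results, summarized in Table 1.

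1. **At most quadratically many forbidden vertices:** For large $k$ and all $n\ge\sqrt k$, we prove
$$\log(F(n,k)-2n)=\log q(n,k)+O(k^{0.495}).$$
In particular, if $k\to\infty$ and $n/\sqrt k\to\infty$, then
$$F(n,k)=2n+\exp\big((\pi/\sqrt3+o(1))\sqrt k\big).$$
The upper bound in the last formula holds for every $n$ (Theorem 12). It follows that $F(n,k)$ is polynomially bounded in $n$ exactly when $k=O(\log^2n)$.

2. **Polynomially many forbidden vertices:** For a fixed integer $r\ge2$, we prove $F(n,k)=r^{n+o(n)}$ whenever $k/n^r\to\infty$ and $k/n^{r+1}\to0$ (Theorem 15).

3. **Arbitrarily many forbidden vertices:** For $n^2\le k<2^n$, we prove $\log F(n,k)=n\log r(n,k)+O(n)$ (Theorem 16).

Table 1: Comparison with the bounds of [1].

| Regime for $k$ | Bounds in [1] | This paper |
|---|---|---|
| $k$ large, $n\ge k$ | $2n+k\le F\le 2n+k2^{k^2-1}$ | $F=2n+e^{(\pi/\sqrt3+o(1))\sqrt k}$ |
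| $k=\lfloor n^\rho\rfloor$, fixed $0<\rho<2$ | $F\ge n^{\Omega(\log\log n)}$ | $F=e^{(\pi/\sqrt3+o(1))n^{\rho/2}}$ |
| $k=\lfloor n^\rho\rfloor$, fixed noninteger $\rho>2$ | $n^{\Omega(\log\log n)}\le F\le2^{O(n\log n)}$ | $F=\lfloor\rho\rfloor^{n+o(n)}$ |
| $n^2\le k<2^n$ | $F\le2^{O(n\log n)}$, tight for some $k$ | $\log F=n\log r(n,k)+O(n)$ |

Section 2 collects the polyhedral tools. Section 3 proves the main theorem, and Section 4 treats larger forbidden sets. Section 5 lists some remaining questions.

## 2 Facets and covering polyhedra

This section turns the count of facets into a count of vertices of set covering polyhedra. It then gives the tools used to bound that count from above and below.

A *complex* on $[n]$ is a nonempty family $\Delta$ of subsets of $[n]$ that is closed under taking subsets. Define

$$B(\Delta):=\{a\in\mathbb R^n_{\ge0}:a(S)\ge1\text{ for all }S\subseteq[n]\text{ with }S\notin\Delta\}.$$

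Let $\nu(n,k)$ be the largest number of vertices of $B(\Delta)$ over complexes on $[n]$ with $|\Delta|\le k$. The next lemma combines blocking duality [9] with the change of coordinates in [1, Lemma 1].

**Lemma 1.** *We have $F(n,k)\le2n+k\,\nu(n,k)$. Moreover, $\nu(n,k)\le\nu(k,k)$ for $n\ge k$.*

*Proof.* For $v\in\{0,1\}^n$, let $y^v(x)$ be obtained from $x$ by replacing $x_i$ with $1-x_i$ whenever $v_i=1$. For $v\in X$, let $\Delta_v$ consist of the sets $S$ such that flipping $v$ on any subset of $S$ gives a point of $X$. This is a complex with at most $|X|$ members. For each vertex $a$ of $B(\Delta_v)$, the inequality $a^\top y^v(x)\ge1$ is valid for $P_n(X)$.

We claim that these inequalities and the $2n$ cube bounds describe $P_n(X)$. Any valid inequality can be written as $w^\top y^v(x)\ge\beta$, with $w\ge0$ and $v\in\{0,1\}^n$. If $\beta\le0$, it follows from the cube bounds. If $\beta>0$, then $v\in X$. In this case $w/\beta\in B(\Delta_v)$, because every $S\notin\Delta_v$ has a subset on which flipping $v$ gives a feasible vertex. Hence $w/\beta$ dominates a convex combination of vertices of $B(\Delta_v)$, and the inequality is implied by our system. This proves the first statement.

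If $n>k\ge|\Delta|$, some coordinate $i$ belongs to no member of $\Delta$. Then $B(\Delta)$ is the product of $[1,\infty)$ with the corresponding polyhedron on $[n]\setminus\{i\}$. Deleting such coordinates proves the second statement. □

Let $a$ be a vertex of $B(\Delta)$. A set $S$ is *tight* if either $S\notin\Delta$ and $a(S)=1$, or $S=\{i\}$ and $a_i=0$. In both cases $a(S)\le1$. A *basis* at $a$ is a family of $n$ tight sets with linearly independent incidence vectors. Its *simplex* is the convex hull of these vectors and the origin.

**Lemma 2** (cf. [6, 13])**.** *Choose a basis at each of $M$ distinct vertices of $B(\Delta)$. If a polytope $K$ contains all their simplices, then $M\le n!\operatorname{vol}(K)$. In particular, if $\lambda\in\mathbb R^n_{>0}$ and $\lambda(S)\le\rho$ for every member $S$ of these bases, then*

$$M\le\rho^n\Big/\prod_{i=1}^n\lambda_i .$$

*Proof.* An interior point of the simplex at $a$ is a positive combination of the normals of $n$ independent constraints that are tight at $a$. As an objective over $B(\Delta)$, it has $a$ as its unique minimizer. Thus the simplices have disjoint interiors. Each has integer vertices, and hence volume at least $1/n!$. For the last statement, take $K=\{x\ge0:\lambda^\top x\le\rho\}$. □

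The next two lemmas produce bases whose members are small, once a few exceptional coordinates are ignored. Given $E\subseteq[n]$, a coordinate $i\notin E$ is *pinned by $E$* if some tight set $S$ has $S\setminus E=\{i\}$. It stays pinned by every superset of $E$ that does not contain it.

**Lemma 3.** *Let $|\Delta|\le k$, let $a$ be a vertex of $B(\Delta)$, and let $\ell\ge2$ be an integer. At most $\ell k^{1/\ell}$ coordinates satisfy $a_i<1/\ell$. They are contained in a set $E_0$ with $|E_0|\le3\ell k^{1/\ell}$ that pins every $i\notin E_0$ with $a_i=1/\ell$.*

*Proof.* Let $T:=\{i:a_i<1/\ell\}$. All $\ell$-subsets of $T$ belong to $\Delta$. Hence either $|T|<\ell$, or $(|T|/\ell)^\ell\le\binom{|T|}\ell\le k$.

Let $W:=\{i:a_i=1/\ell\}$. If $|W|\le\ell k^{1/\ell}$, take $E_0:=T\cup W$. Otherwise $\binom{|W|}{\ell-1}\ge k^{(\ell-1)/\ell}$. By averaging, there is an $(\ell-1)$-subset $A\subseteq W$ for which at most $\ell k^{1/\ell}$ coordinates $i\in W\setminus A$ satisfy $A\cup\{i\}\in\Delta$. Let $E_0$ consist of $T$, $A$, and these coordinates. For every $i\in W\setminus E_0$, the set $A\cup\{i\}$ is tight. □

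Call a tight set $S$ *free* with respect to $E$ if $|S\setminus E|\ge2$ and some element of $S\setminus E$ is not pinned by $E$.

**Lemma 4.** *In the setting of Lemma 3, let $E\supseteq E_0$. Every free set has at most $\ell-1$ elements outside $E$. Moreover, there are a set $E'\supseteq E$ with $|E'|\le(\ell+1)|E|$ and a basis at $a$ such that each member of the basis is free with respect to $E$ or has at most one element outside $E'$.*

*Proof.* A tight set has at most $\ell$ elements outside $E$. If it has exactly $\ell$, they all have coefficient $1/\ell$ and are pinned. This gives the first statement.

Let $\mathcal T$ consist of the free sets and the tight sets with at most one element outside $E$. The span of their incidence vectors and of the vectors $e^j$, $j\in E$, contains $e^i$ for every pinned $i$. It therefore contains the incidence vectors of all tight sets, and so equals $\mathbb R^n$. Thus $\mathcal T$ has rank at least $n-|E|$, and some basis has at most $|E|$ members outside $\mathcal T$. Add the elements of those members to $E$ to obtain $E'$. □

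For the lower bounds, we first choose the inequalities and then forbid the vertices that violate them. Given a finite nonempty family $\mathcal A\subseteq\mathbb R^{n'}_{>0}$, call $S\subseteq[n']$ *safe* if $a(S)\ge1$ for all $a\in\mathcal A$.

**Lemma 5.** *Let $2\le n'\le n$. Suppose that each $a\in\mathcal A$ is the unique solution of the equations $\xi(S)=1$, where $S$ ranges over the safe sets with $a(S)=1$. Let $X\subseteq\{0,1\}^n$ consist of the incidence vectors of the unsafe subsets of $[n']$. Then $f(P_n(X))\ge|\mathcal A|$. If every unsafe set has at most $n-3$ elements, then $f(P_n(X))\ge2n+|\mathcal A|$.*

*Proof.* Extend each $a$ by setting $a_i=1$ for $i>n'$. The inequality $a^\top x\ge1$ is valid for $P_n(X)$, and it is tight at $n$ linearly independent feasible vertices. The all-ones vertex is feasible and is not tight, since $a>0$ and $n\ge2$. Hence $P_n(X)$ is full-dimensional, and these inequalities define distinct facets, none of which comes from a cube bound.

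Under the last hypothesis, every vertex with at most two zeros is feasible. These vertices affinely span each hyperplane $x_i=0$ and $x_i=1$, so all $2n$ cube bounds also define facets. □

## 3 At most quadratically many forbidden vertices

This section proves the main theorem. We use the Hardy–Ramanujan estimate [11] that the number of partitions of $k$ into distinct parts is $\exp(\pi\sqrt{k/3}+O(\log k))$. Summing it gives

$$\log q(k,k)=\pi\sqrt{k/3}+O(\log k).\tag{1}$$

The function $q$ is nondecreasing in both arguments. It satisfies $q(n+1,k)\le2q(n,k)$ and $q(n,k)\le q(k,k)$. We also need two stability estimates.

**Lemma 6.** *For integers $n,n'\ge1$ and real numbers $k\ge1$ and $h\ge0$,*

$$q(n,k+h)\le(n+1)^{\lceil h/\sqrt k\rceil}q(n,k),\qquad q(n',k)\le\exp(3k^{3/4}n^{-1/2})\,q(n,k).$$

*Proof.* A set of positive integers with sum greater than $k$ has an element greater than $\sqrt k$. Thus a sum of at most $k+h$ can be reduced to at most $k$ by deleting at most $\lceil h/\sqrt k\rceil$ elements. This proves the first bound.

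For $\beta>0$, the number of sets of integers greater than $n$ with sum at most $k$ is at most

$$e^{\beta k}\prod_{j>n}(1+e^{-\beta j})\le\exp\Big(\beta k+\frac{e^{-\beta n}}\beta\Big)\le\exp\Big(\beta k+\frac2{\beta^3n^2}\Big).$$

Taking $\beta=(kn^2)^{-1/4}$ proves the second bound. □

### 3.1 Upper bound

For $x\in\mathbb R^V$, the *threshold graph* $\Gamma(x)$ has vertex set $V$ and joins distinct $u,v$ when $x_u+x_v<0$. We will show that, outside a few exceptional coordinates, the members of a suitable basis are singletons or edges of a threshold graph with about $k$ edges.

The first lemma bounds the volume associated with one such graph. It uses a variant of the staircase triangulation; see [16] for triangulations of the corresponding bipartite polytopes.

**Lemma 7.** *Let $\Gamma$ be a threshold graph with $g$ edges on an $N$-element subset of $[d]$. Let $Q$ be the convex hull of $0,e^1,\dots,e^d$ and the vectors $e^u+e^v$ for the edges $uv$ of $\Gamma$. Then $d!\operatorname{vol}(Q)\le q(N,g+N)$.*

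*Proof.* Each coordinate outside the vertex set of $\Gamma$ forms a pyramid of height one, which preserves normalized volume. We may thus assume that $d=N$ and $\Gamma=\Gamma(x)$ with $x_1\le\dots\le x_N$. Set $x_0:=-\infty$ and $e^0:=0$. Let $\mathcal I$ be the family of intervals $[i,j]$ with $0\le i\le j\le N$ and $x_i+x_j<0$.

Every point of $Q$ is a convex combination $\sum_{[i,j]\in\mathcal I}\mu_{ij}(e^i+e^j)$. Choose one that maximizes $\sum\mu_{ij}(j-i)^2$. Suppose that its support contains $[i,j]$ and $[i',j']$ with $i<i'$ and $j<j'$. The interval $[i,j']$ and the interval with endpoints $i'$ and $j$ both belong to $\mathcal I$. Moving equal weights from the first two intervals to the last two preserves the point and increases the objective at rate $2(i'-i)(j'-j)>0$. Hence the support is a chain under inclusion.

This chain extends within $\mathcal I$ to a *full chain*, which starts at $[0,N]$, moves one endpoint inward by one unit at each step, and ends at a single point. Indeed, add $[0,N]$ at the start. Between consecutive intervals, move the right endpoint first and the left endpoint afterward. After the last interval, move only the right endpoint.

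Along a full chain, the consecutive differences of the vectors $e^i+e^j$ are the vectors $\pm(e^h-e^{h-1})$, one for each $h\in[N]$. The chain therefore spans a simplex of volume $1/N!$. These simplices cover $Q$, so it remains to count full chains.

At each step from $[i-1,j]$ to $[i,j]$, record the number $j-i+1$. The recorded numbers form a subset of $[N]$ that determines the chain. Each such step also exhibits $j-i+1$ members $[i,i],\dots,[i,j]$ of $\mathcal I$, and different steps have different values of $i\ge1$. At most $g+N$ members of $\mathcal I$ have a positive left endpoint. Thus the recorded numbers have sum at most $g+N$. □

The second lemma shows that few threshold graphs are needed.

**Lemma 8.** *Let $G$ be a graph on an $N$-element set $V$, let $0<p\le1$, and let $t\ge1$ be an integer. There is a family $\mathcal G$ of at most $(2N+1)^{8pN}$ threshold graphs on $V$, each sharing at most $tN$ edges with $G$, with the following property. If a threshold graph $\Gamma$ on $V$ shares at most $m$ edges with $G$, then there are $\Gamma^*\in\mathcal G$ and $D\subseteq V$ such that*

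$$|D|\le8pm+\frac{4N}{pt}$$

*and every edge of $\Gamma$ that avoids $D$ is an edge of $\Gamma^*$.*

*Proof.* Write $\Gamma=\Gamma(x)$. Replacing the nonzero absolute values by their ranks and keeping the signs, we may assume that $x\in\{-N,\dots,N\}^V$. Neighbors in this proof are neighbors in $G$.

Given $A\subseteq V$, define

$$y_v:=\max\big(\{-N\}\cup\{-x_u:u\in A\text{ is a neighbor of }v\}\big).$$

Let $z_u$ be the least integer $\zeta\ge-N$ for which fewer than $t$ neighbors $v$ of $u$ satisfy $\zeta+y_v<0$. Set $x^*_v:=\max\{y_v,z_v\}$ and $\Gamma^*:=\Gamma(x^*)$. Since $x^*_u+x^*_v\ge z_u+y_v$, the graph $\Gamma^*$ shares at most $tN$ edges with $G$. It depends only on $A$ and the restriction of $x$ to $A$.

Let $\mathcal G$ contain the graphs obtained from all such data with $|A|\le4pN$. Then

$$|\mathcal G|\le(N(2N+1)+1)^{4pN}\le(2N+1)^{8pN}.$$

Now form $A$ by including each vertex independently with probability $p$. Let $D_1:=\{v:y_v>x_v\}$ and $D_2:=\{u:z_u>x_u\}$. Every vertex of $D_1$ is joined to $A$ by a common edge of $\Gamma$ and $G$, so $\mathbb E|D_1|\le2pm$.

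Every $u\in D_2$ has at least $t$ neighbors $v$ with $x_u+y_v<0$. Fix $v$ and order its neighbors by increasing value of $x$. If $u$ is the $j$th neighbor, the inequality $x_u+y_v<0$ requires the first $j$ neighbors to lie outside $A$. The expected number of such pairs $(u,v)$ is therefore at most $N\sum_{j\ge1}(1-p)^j\le N/p$. Hence $\mathbb E|D_2|\le N/(pt)$.

By Markov's inequality, some $A$ satisfies $|A|\le4pN$, $|D_1|\le8pm$, and $|D_2|\le4N/(pt)$. Outside $D:=D_1\cup D_2$ we have $x^*\le x$, which proves the lemma. □

**Theorem 9.** *For all $2\le k<2^n$,*

$$F(n,k)\le2n+q(n,k)\exp\big(O(k^{7/16}\log k)\big).$$

*Proof.* By Lemma 1, it suffices to bound the number of vertices of $B(\Delta)$ when $|\Delta|\le k$ and $n\le k$. Let $H$ be the graph on $[n]$ whose edges are the two-element members of $\Delta$, and let $G$ be its complement. Set $s:=\lceil k^{7/16}\rceil$, and let $V$ be the set of coordinates of degree at least $s$ in $H$. Since $H$ has at most $k$ edges,

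$$N:=|V|\le2k^{9/16}.$$

Apply Lemma 8 to the graph induced by $G$ on $V$, with $p=k^{-1/4}$ and $t=\lceil k^{3/8}\rceil$. The resulting family $\mathcal G$ has $\exp(O(s\log k))$ members, each with at most $k+O(k^{15/16})$ edges.

Fix a vertex $a$ of $B(\Delta)$. We construct an exceptional set $E=E_0\cup E_1\cup E_2$ of size $O(s)$.

First, let $E_0$ be given by Lemma 3 with $\ell=3$. By Lemma 4, every set that is free with respect to $E$ will have exactly two elements outside $E$.

Second, let $E_1$ contain $\min\{s,n\}$ coordinates with the smallest coefficients. If $V\ne[n]$, also put in $E_1$ a coordinate $v_0\notin V$ of minimum coefficient, together with its neighbors in $H$. Then $|E_1|\le2s$.

We claim that if $u,v\notin E$ are distinct, $v\notin V$, and $a_u+a_v\le1$, then both $u$ and $v$ are pinned by $E$. Indeed, $uv_0$ is an edge of $G$, so

$$1\le a_u+a_{v_0}\le a_u+a_v\le1,$$

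and $\{u,v_0\}$ is tight. Also, $v$ has fewer than $s$ neighbors in $H$. It is therefore adjacent in $G$ to one of the $s$ selected coordinates with the smallest coefficients, say $u_0$. Since $a_{u_0}\le a_u$, the set $\{u_0,v\}$ is tight as well. This proves the claim. Consequently, for every free set $S$, both elements of $S\setminus E$ lie in $V$.

Third, let $J$ be the graph of edges $uv$ of $G$ inside $V$ with $a_u+a_v=1$. Form $E_2\subseteq V$ by including each vertex independently with probability $p_1:=k^{-1/8}$. Let $U$ be the set of vertices of $V$ with no $J$-neighbor in $E_2$. Since $d(1-p_1)^d\le1/p_1$ for all $d\ge0$, the expected sum of the $J$-degrees in $U$ is at most $N/p_1$. By Markov's inequality, we can fix $E_2$ so that $|E_2|\le6k^{7/16}$ and at most $6k^{11/16}$ edges of $J$ meet $U$.

For $v\in V$, set $x_v:=a_v-\frac12-\varepsilon$ if $v\in U$, and $x_v:=a_v-\frac12$ otherwise. If $\varepsilon>0$ is small enough, the common edges of $\Gamma(x)$ and $G$ are exactly the edges of $J$ that meet $U$.

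Let $S$ be free, and write $S\setminus E=\{u,v\}$ with $v$ not pinned. Then $v\in U$ and $a_u+a_v\le1$. Hence $S\setminus E$ is an edge of $\Gamma(x)$.

Apply the property of $\mathcal G$ to $\Gamma(x)$ with $m=6k^{11/16}$. This gives $\Gamma^*\in\mathcal G$ and a set $D$ of size $O(s)$. Take $E'$ and a basis from Lemma 4, and put $E^*:=E'\cup D$. Then $|E^*|=O(s)$. For every member $S$ of the basis, $S\setminus E^*$ either has at most one element or is an edge of $\Gamma^*$.

It remains to count. Since $n\le k$, there are $\exp(O(s\log k))$ possible pairs $(\Gamma^*,E^*)$. For a fixed pair, all the corresponding simplices lie in $[0,1]^{E^*}\times Q$. Here $Q$ is the polytope of Lemma 7 on the coordinates $[n]\setminus E^*$, for the graph induced by $\Gamma^*$ on $V\setminus E^*$. By Lemmas 2 and 7, the pair accounts for at most

$$n!\operatorname{vol}(Q)\le n^{|E^*|}\,q\big(n,k+O(k^{15/16})\big)$$

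vertices. By Lemma 6, this is at most $q(n,k)\exp(O(s\log k))$. □

### 3.2 Lower bound

To match the upper bound, we need two-variable covering inequalities that create almost as many vertices as their volume permits. The right-hand sides must all equal one, so we cannot put the system in general position by perturbing them. We use a random graph instead.

Let $G$ be a bipartite graph with sides $L$ and $U$. Call a map $\phi:L\cup U\to[s]$ *good* if both of the following hold:

1. Each fiber $\phi^{-1}(\ell)$ meets both sides and induces a connected subgraph.
2. Every edge $iu$ with $i\in L$ and $u\in U$ satisfies $\phi(u)\le\phi(i)$.

Connected order-compatible partitions of this kind also describe the faces of marked order polyhedra [15].

We need the weighted count of spanning trees of a complete bipartite graph, a standard consequence of the matrix-tree theorem (see [14]). If the sides $L$ and $U$ are nonempty, then

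$$\sum_{\tau}\prod_{iu\in\tau}\alpha_i\beta_u=\Big(\prod_{i\in L}\alpha_i\Big)\Big(\prod_{u\in U}\beta_u\Big)\,\alpha(L)^{|U|-1}\beta(U)^{|L|-1},\tag{2}$$

where $\tau$ ranges over all spanning trees.

**Lemma 10.** *Let $s\ge2$, let $b$ and $h$ be positive multiples of $s$, and set $m:=b+h$. There is a bipartite graph with $|L|=b$ and $|U|=h$ that has at least*

$$\binom mb\exp\Big(-O\Big(\frac{m\log m}{\sqrt s}+s\log m\Big)\Big)$$

*good maps to $[s]$. The implied constant is absolute.*

*Proof.* Write $b_0:=b/s$, $h_0:=h/s$, and $m_0:=m/s$. Set

$$\kappa:=s^{-1/2},\qquad\Lambda:=\kappa s+3\log m,\qquad A_j:=\kappa m_0e^{\kappa j},\qquad C_j:=e^{-\kappa j}\quad(j\in[s]).$$

Choose independent random weights as follows. For $i\in L$, the weight $\alpha_i$ has density $1/(\Lambda\alpha)$ on $[A_se^{-\Lambda},A_s]$. For $u\in U$, the weight $\beta_u$ has density $1/(\Lambda\beta)$ on $[C_1e^{-\Lambda},C_1]$. For every $j$, these intervals contain $[A_j/m^3,A_j]$ and $[C_j/m^3,C_j]$, respectively. Given the weights, include each edge $iu$ independently with probability $1-e^{-\alpha_i\beta_u}$.

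Fix a map $\phi$ whose fibers $L_j\cup U_j$ have $|L_j|=b_0$ and $|U_j|=h_0$. It is good if every fiber induces a tree and no edge joins $L_j$ to $U_{j'}$ with $j<j'$. By (2) and the inequality $e^z-1\ge z$, the conditional probability of this event is at least

$$\exp\Big(-\sum_{j\le j'}\alpha(L_j)\beta(U_{j'})\Big)\prod_{i\in L}\alpha_i\prod_{u\in U}\beta_u\prod_{j=1}^s\alpha(L_j)^{h_0-1}\beta(U_j)^{b_0-1}.\tag{3}$$

When we integrate over the weights, the factors $\alpha_i$ and $\beta_u$ cancel against the densities and leave $\Lambda^{-m}$. We restrict the integral to the region in which, for every $j$,

$$\alpha_i\ge A_j/m^3\quad(i\in L_j),\qquad(1-1/m)A_j\le\alpha(L_j)\le A_j,$$

and the same conditions hold for $\beta$ on $U_j$, with $C_j$ in place of $A_j$.

Since $m\ge4$ and $b_0\le m/2$, the displayed conditions define a set in $\mathbb R^{L_j}$ of volume

$$\frac{A_j^{b_0}}{b_0!}\Big[\Big(1-\frac{b_0}{m^3}\Big)^{b_0}-\Big(1-\frac1m-\frac{b_0}{m^3}\Big)^{b_0}\Big]\ge\frac{A_j^{b_0}}{b_0!}\cdot\frac1m\Big(1-\frac2m\Big)^{m/2}\ge\frac{A_j^{b_0}}{4m\,b_0!}.$$

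Similarly, the set for $U_j$ has volume at least $C_j^{h_0}/(4m\,h_0!)$. Throughout the region,

$$\sum_{j\le j'}\alpha(L_j)\beta(U_{j'})\le\frac{s\kappa m_0}{1-e^{-\kappa}}\le(1+\kappa)m,$$

and the $j$th factor of the last product in (3) is at least $\frac14A_j^{h_0-1}C_j^{b_0-1}$. Using $A_jC_j=\kappa m_0\le m$, we obtain

$$\Pr(\phi\text{ is good})\ge\Big(\frac{\kappa m_0}\Lambda\Big)^m\frac{e^{-(1+\kappa)m}}{(64m^3)^s\,(b_0!\,h_0!)^s}.$$

There are $b!\,h!/(b_0!\,h_0!)^s$ choices of $\phi$. The bounds $(j/e)^j\le j!\le ej(j/e)^j$ give

$$(b_0!\,h_0!)^s\le(em)^{2s}\,b!\,h!\,s^{-m}.$$

Hence the expected number of good maps is at least

$$\frac{(m/e)^m}{b!\,h!}\Big(\frac{\kappa s}\Lambda\Big)^me^{-\kappa m}m^{-O(s)}\ge\binom mb\exp\Big(-\frac{3m\log m}{\kappa s}-\kappa m-O(s\log m)\Big).$$

Some graph attains the expectation, and $\kappa=s^{-1/2}$ gives the stated bound. □

We now combine several of these graphs. The sizes of their sides follow the most frequent profile among the sets counted by $q(n,k)$.

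**Theorem 11.** *For all sufficiently large $k$ and all $n\ge\sqrt k$,*

$$F(n,k)\ge2n+q(n,k)\exp\big(-O(k^{0.495})\big).$$

*Proof.* Set

$$n_1:=\min\{n,\lfloor k^{0.51}\rfloor\},\qquad s:=\lceil k^{0.04}\rceil,\qquad D:=12s^2,\qquad k_0:=k-2k^{0.98}.$$

Let $m$ be the largest multiple of $s$ with $sm+D+3\le n_1$. Then $m\ge2s$ for large $k$, and $n_1-sm=O(s^2)$. Lemma 6 and the inequality $q(j+1,k)\le2q(j,k)$ give

$$q(sm,k_0)\ge q(n,k)\exp\big(-O(k^{0.495})\big).\tag{4}$$

Split $[sm]$ into $s$ consecutive intervals of length $m$. Classify the sets counted by $q(sm,k_0)$ by the sizes $(b'_1,\dots,b'_s)$ of their intersections with these intervals. The largest class satisfies

$$\prod_{j=1}^s\binom m{b'_j}\ge\frac{q(sm,k_0)}{(m+1)^s},\qquad\sum_{j=1}^sb'_j(j-1)m\le k_0.\tag{5}$$

Choose multiples $b_j$ of $s$ with $s\le b_j\le m-s$ and $|b_j-b'_j|\le s$. Then $\binom m{b_j}\ge m^{-s}\binom m{b'_j}$.

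For each $j\in[s]$, take a graph $G_j$ from Lemma 10 with sides $L_j$ and $U_j$ of sizes $b_j$ and $m-b_j$. By the pigeonhole principle, there are $u_{j,1},\dots,u_{j,s}\in U_j$ such that at least a fraction $m^{-s}$ of its good maps satisfy $\phi(u_{j,\ell})=\ell$ for all $\ell\in[s]$. Let $\Phi_j$ be the family of these maps.

We next define a family $\mathcal A$ of coefficient vectors. The coordinates are the disjoint blocks $L_j\cup U_j$, together with an auxiliary set $T$ of size $D+3$. The coefficients on $T$ are the same for all members of $\mathcal A$: for each integer $i$ with $D/6\le i\le D/2$, three coordinates have coefficient $i/D$. Set

$$\theta_{j,\ell}:=\frac12-\frac{js-\ell+1}D\in\Big[\frac5{12},\frac12\Big)\qquad(j,\ell\in[s]).$$

These numbers increase with $\ell$, and $\theta_{j,\ell}<\theta_{j',\ell'}$ whenever $j>j'$. For each $(\phi_1,\dots,\phi_s)\in\Phi_1\times\dots\times\Phi_s$, put in $\mathcal A$ the vector with

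$$a_i:=\theta_{j,\phi_j(i)}\quad(i\in L_j),\qquad a_u:=1-\theta_{j,\phi_j(u)}\quad(u\in U_j).$$

Different tuples give different vectors. By Lemma 10, (4), and (5),

$$|\mathcal A|\ge q(sm,k_0)\exp\big(-O(k^{0.49}\log k)\big)\ge q(n,k)\exp\big(-O(k^{0.495})\big).$$

We check the hypothesis of Lemma 5. Fix $a\in\mathcal A$, and suppose that $\xi(S)=0$ for every safe set $S$ with $a(S)=1$. We must show that $\xi=0$.

Every subset of $T$ with coefficient sum one is safe. The triples with coefficients $i/D$, $1/3$, and $2/3-i/D$ show that coordinates of $T$ with the same coefficient have the same value of $\xi$. Denote the value for coefficient $i/D$ by $\xi_i$. Because three copies are available, $\xi_i+\xi_{i'}+\xi_{i''}=0$ whenever $i+i'+i''=D$. It follows that $\xi_{D/3}=0$ and $\xi_i=-\xi_{2D/3-i}$. For $D/3\le i<D/2$, the triple $(i,\ D/3+1,\ 2D/3-i-1)$ then gives $\xi_{i+1}=\xi_i+\xi_{D/3+1}$. Hence $\xi_i=(i-D/3)\xi_{D/3+1}$ for all $i$. A pair with coefficients $1/2$ and $1/2$ gives $\xi_{D/2}=0$, so $\xi$ vanishes on $T$.

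The coordinate $u_{j,\ell}$ has coefficient $1-\theta_{j,\ell}$ in every member of $\mathcal A$. Together with a coordinate of $T$ of coefficient $\theta_{j,\ell}$, it forms a safe set of sum one. Thus $\xi$ vanishes at $u_{j,\ell}$. Every edge of $G_j$ is safe, by the second condition on good maps, and the edges inside a fiber of $\phi_j$ have sum one. Each fiber is connected and contains some $u_{j,\ell}$. Therefore $\xi=0$.

Finally, we count the unsafe sets. All coefficients are at least $1/6$, so an unsafe set has at most five elements. The number of unsafe sets with at most one coordinate outside $T$ is thus at most

$$(sm+1)(D+4)^5=O(k^{0.91}).$$

Coefficients outside $T$ are at least $5/12$. Hence every other unsafe set is a pair of coordinates outside $T$. Two coordinates of $U_j$ form a safe pair, and so does a coordinate of $U_j$ with any coordinate of a block $j'<j$. Each unsafe pair therefore consists of a coordinate of some $L_j$ and a coordinate of one of the first $j$ blocks. By (5), the number of such pairs is at most

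$$\sum_{j=1}^sb_j\,jm\le k_0+sm^2+s^3m\le k_0+k^{0.98}+O(k^{0.59}).$$

For large $k$, there are at most $k$ unsafe sets in total. Lemma 5 gives $F(n,k)\ge2n+|\mathcal A|$. □

### 3.3 The sharp estimate

**Theorem 12.** *The following statements hold.*

1. *For all sufficiently large $k$ and all $n\ge\sqrt k$,*
$$\log(F(n,k)-2n)=\log q(n,k)+O(k^{0.495})=(1+o(1))\log q(n,k),$$
*where the $o(1)$ term tends to zero as $k\to\infty$, uniformly in $n$.*

2. *For all $2\le k<2^n$,*
$$F(n,k)\le2n+\exp\big(\pi\sqrt{k/3}+O(k^{7/16}\log k)\big).$$

3. *If $k\to\infty$ and $n/\sqrt k\to\infty$, then*
$$F(n,k)=2n+\exp\big((\pi/\sqrt3+o(1))\sqrt k\big).$$

*Proof.* The first statement follows from Theorems 9 and 11. The error is of lower order because $q(n,k)\ge2^{\lfloor\sqrt k\rfloor}$ for $n\ge\sqrt k$. The second statement follows from Theorem 9 and (1). If $n/\sqrt k\to\infty$, Lemma 6 gives $\log q(n,k)=\log q(k,k)-o(\sqrt k)$. The third statement then follows from the first and (1). □

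**Corollary 13.** *For fixed $\gamma>0$ and $k=\lfloor\gamma\log^2n\rfloor$,*

$$F(n,k)=2n+n^{\pi\sqrt{\gamma/3}+o(1)}.$$

*Along a sequence $k=k(n)$, the quantity $F(n,k)$ is bounded by a polynomial in $n$ if and only if $k=O(\log^2n)$. Moreover, $F(n,k)\ge2^{n-o(n)}$ whenever $n^2/4\le k<2^n$.*

*Proof.* The first two statements follow from Theorem 12 and the monotonicity of $F$ in $k$. For the last one, let $k':=\lfloor n^2/4\rfloor$. Each subset of $[n-1]$ or its complement has sum at most $n(n-1)/4\le k'$. Hence $q(n,k')\ge2^{n-2}$, and Theorem 11 applies with $k'$ in place of $k$. □

## 4 Larger forbidden sets

Beyond the quadratic range, the facet count is governed by the radius of the largest Hamming ball that can be deleted. We first give a construction, and then match it with the volume bound of Lemma 2.

### 4.1 Polynomially many forbidden vertices

Castillo and Ferroni [4] use permutations as coefficient vectors and represent triangular numbers by auxiliary binary coordinates. We use the same idea with shuffles of several chains. We also add a constant to every non-auxiliary coefficient, so that only vertices of small Hamming weight need to be forbidden.

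**Proposition 14.** *Let $r\ge2$ and $g\ge1$ be integers, and set $\ell:=\lceil\log_2(4r^3g^2)\rceil$. Suppose that $r_1,\dots,r_J\in[r]$ satisfy $g\sum_jr_j+2\ell+1\le n$. Then there is a set $X\subsetneq\{0,1\}^n$ whose members have at most $r$ ones outside a fixed set of $2\ell+1$ coordinates, and*

$$f(P_n(X))\ge\prod_{j=1}^J\frac{(r_jg)!}{(g!)^{r_j}}.$$

*Proof.* Let $\delta:=2^{-\ell}$. Take a set $T$ of $2\ell+1$ coordinates with fixed coefficients: two copies of $2^{-i}$ for each $1\le i<\ell$, and three copies of $2^{-\ell}$. Every multiple of $\delta$ in $[0,1]$ is the coefficient sum of a subset of $T$.

The subsets of sum one determine these coefficients. Indeed, suppose that $\xi$ sums to zero on each of them. Exchanging copies in a set with coefficients $2^{-1},\dots,2^{-\ell},2^{-\ell}$ shows that all copies of $2^{-i}$ have a common value $\xi_i$. The set with coefficients $2^{-1},\dots,2^{-i},2^{-i}$ gives $\xi_1+\dots+\xi_{i-1}+2\xi_i=0$. By induction, $\xi$ vanishes on $T$.

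Let $\gamma$ be the least multiple of $\delta$ with $\gamma\ge1/(r+1)$. For each $j$, take a separate block of coordinates $[r_j]\times[g]$. Choose a bijection $\tau:[r_j]\times[g]\to[r_jg]$ that is increasing in its second argument, and set

$$a_{(c,i)}:=\gamma+\delta\sum_{i'\le i}\tau(c,i').$$

There are $(r_jg)!/(g!)^{r_j}$ choices of $\tau$, and they give different coefficients. Let $\mathcal A$ consist of all combinations of these choices over the blocks.

Fix a block. For $z\in\{0,\dots,g\}^{r_j}$, write $|z|:=\sum_cz_c$ and $S_z:=\{(c,z_c):z_c\ge1\}$. A sum of $|z|$ distinct positive integers is at least $\binom{|z|+1}2$. Thus every $a\in\mathcal A$ satisfies

$$a(S_z)\ge\mu_z:=\gamma|S_z|+\delta\binom{|z|+1}2.$$

The number $\mu_z$ is a multiple of $\delta$, and $\mu_z\le r/(r+1)+2\delta r^2g^2\le1$. Choose $T_z\subseteq T$ with coefficient sum $1-\mu_z$. Then $S_z\cup T_z$ is safe.

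For a given $\tau$ and each $t\in[r_jg]$, take $z_c:=|\{i:\tau(c,i)\le t\}|$. For this $z$, the set $S_z\cup T_z$ has sum exactly one. Moreover, $S_z$ contains $\tau^{-1}(t)$, and its other elements have $\tau$-value below $t$. These equations form a triangular system that determines the coefficients on the block.

Lemma 5 therefore applies. Every coefficient outside $T$ is at least $1/(r+1)$, so an unsafe set has at most $r$ elements outside $T$. □

**Theorem 15.** *Fix an integer $r\ge2$. If $n\to\infty$, $k/n^r\to\infty$, and $k/n^{r+1}\to0$, then*

$$F(n,k)=r^{n+o(n)}.$$

*For $r=2$, the condition $k/n^2\to\infty$ can be replaced by $k\ge n^2/4$.*

*Proof.* Fix $g$, and apply Proposition 14 with as many blocks of size $rg$ as fit. The forbidden set has at most $2^{2\ell+1}\binom n{\le r}=O_{r,g}(n^r)$ elements, which is at most $k$ for large $n$. Hence

$$\liminf F(n,k)^{1/n}\ge\Big(\frac{(rg)!}{(g!)^r}\Big)^{1/(rg)}.$$

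The right-hand side tends to $r$ as $g\to\infty$. For $r=2$ and $k\ge n^2/4$, use Corollary 13 instead.

For the upper bound, let $a$ be a vertex of $B(\Delta)$ with $|\Delta|\le k$. Apply Lemmas 3 and 4 with $\ell=r+1$ and $E=E_0$. They give a set $E'$ of size $O_r(k^{1/(r+1)})=o(n)$ and a basis whose members have at most $r$ elements outside $E'$. The set $T:=\{i:a_i<1/(r+2)\}$ is contained in $E'$, and Lemma 3 gives $|T|=O_r(k^{1/(r+2)})=o(n/\log n)$. There are $e^{o(n)}$ possible pairs $(E',T)$.

Fix $0<\eta<1$. Set $\lambda_i:=1$ outside $E'$, $\lambda_i:=\eta$ on $E'\setminus T$, and $\lambda_i:=\eta/n$ on $T$. A tight set has at most $r+2$ elements outside $T$. Thus every member $S$ of the basis satisfies $\lambda(S)\le r+(r+3)\eta$. By Lemma 2, each pair $(E',T)$ accounts for at most

$$(r+(r+3)\eta)^n\,\eta^{-|E'|}\,n^{|T|}=(r+(r+3)\eta)^ne^{o(n)}$$

vertices. Apply Lemma 1 and let $\eta\to0$. □

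### 4.2 Arbitrarily many forbidden vertices

The same arguments give an estimate that is uniform over the remaining range of $k$.

**Theorem 16.** *For $n^2\le k<2^n$,*

$$\log F(n,k)=n\log r(n,k)+O(n),$$

*with an absolute implied constant. For sufficiently large $n$, we also have $\log F(n,k)=\Theta(n\log r(n,k))$ throughout this range.*

*Proof.* Write $r:=r(n,k)$ and $R:=r+1$. Then $2\le r<n$ and $k<\binom n{\le R}\le(en/R)^R$.

Let $a$ be a vertex of $B(\Delta)$ with $|\Delta|\le k$, and set $T:=\{i:a_i<1/(2R)\}$. Lemma 3 gives $|T|\le2\sqrt{enR}$. Set $\lambda_i:=R/n$ on $T$ and $\lambda_i:=1$ elsewhere. Every tight set satisfies $\lambda(S)\le3R$. There are at most $2^n$ choices of $T$, so Lemma 2 gives

$$\nu(n,k)\le2^n(3R)^n(n/R)^{2\sqrt{enR}}=r^ne^{O(n)}.$$

Here we used that $\sqrt z\log(1/z)$ is bounded on $(0,1]$. Lemma 1 now proves the upper bound.

The lower bound $n\log r-O(n)$ is trivial for bounded $r$, so assume that $r$ is large. Use Proposition 14 with $g=1$ and with $r':=\lfloor r/2\rfloor$ in place of $r$. The number of auxiliary coordinates is $2\ell+1=O(\log r)$, which is at most $r/2$. Every forbidden vertex thus has at most $r$ ones, and $|X|\le k$.

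There are $m:=n-2\ell-1\ge r'$ other coordinates. Split them into $\lceil m/r'\rceil$ blocks whose sizes $r_j$ differ by at most one. Then $r/5\le r_j\le r'$, and

$$F(n,k)\ge\prod_jr_j!\ge\Big(\frac r{5e}\Big)^{n-O(\log r)}=r^ne^{-O(n)}.$$

The final statement follows from this estimate when $r$ is large, and from the bound $F(n,k)\ge2^{n-o(n)}$ in Corollary 13 when $r$ is bounded. □

At the endpoint $k=2^n-1$, the problem concerns all 0/1-polytopes, and the estimates of [4, 7] have a smaller error term than Theorem 16.

## 5 Concluding remarks

For large $k$, our results give the order of $\log(F(n,k)-2n)$ in every dimension with $k<2^n$. It is $\sqrt k$ for $k\le n^2$, and $n\log r(n,k)$ for $k\ge n^2$. In the first range, the leading term comes from counting partitions into distinct parts. In the polynomial range, the base of the exponential is constant between consecutive integer powers of $n$.

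The transitions at $k=\Theta(n^r)$ for fixed $r\ge3$ are not resolved here. Theorem 15 and monotonicity place $F(n,k)$ between $(r-1)^{n-o(n)}$ and $r^{n+o(n)}$ in these windows. For $r=2$, the transition is described by $q(n,k)$, and a counterpart for threshold hypergraphs may describe the others.

We have not optimized the error terms in Theorem 12. The lower bound with constant $\pi/\sqrt3$ is probabilistic, and it would be interesting to find explicit forbidden sets that attain it.
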